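\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\bar u}
\newcommand{\bx}{\bar x}
\newcommand{\bt}{\bar t}
\newcommand{\bH}{\bar H}
\newcommand{\sr}{{}^sr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\title{\itshape Error Bounds and Metric Subregularity of Control Systems}
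\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local slope criterion for error bounds is in general only sufficient. It is shown to be necessary as well for nonlinear control systems which are smooth in the state, with any compact control set, when controls are compared in Ekeland's metric. The subregularity modulus is expressed exactly through the maximum principle, and two characterizations are deduced. For a connected control set, finitely many equality constraints are subregular if and only if they form a normal system up to redundant equations. For Lipschitz dynamics and nonsmooth state constraints, the weakest stable inward pointing condition giving linear distance estimates is identified: a homogeneous differential inclusion in $\R^n$ must have no solution issuing from the origin. In particular, the classical inward pointing condition gives linear estimates for all constraints exactly when the Hamiltonian is differentiable in the adjoint variable wherever it is positive.

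\medskip\noindent
\textbf{Keywords:} error bounds; slope; metric subregularity; maximum principle; state constraints

\smallskip\noindent
\textbf{AMS Subject Classification:} 49J52; 49J53; 49K15; 49K40; 34A60
\end{abstract}

\section{Introduction}

The aim of this paper is to show that, for control systems, local criteria for \emph{metric subregularity} are exact, although neither the mappings nor the velocity sets are convex. A second aim is to decide when a trajectory which violates a state constraint can be corrected at a cost proportional to the violation.

For the general theory we refer to Ioffe \cite{Iof00}, Az\'e and Corvellec \cite{AC}, Gfrerer \cite{Gfr} and Kruger \cite{Kru}. The last paper is our starting point, and we use its terminology.

Let $r$ be a continuous function on a metric space $X$, with $r(\bu)=0$, and let $S(r):=\{u\mid r(u)\le0\}$. The \emph{error bound modulus} of $r$ at $\bu$ is
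\[
\Er r(\bu):=\liminf_{u\to\bu,\ r(u)>0}\frac{r(u)}{d(u,S(r))}.
\]
If $r(u)=d(0,F(u))$ for a closed-valued mapping $F$, this is the \emph{subregularity modulus} $\sr[F](\bu,0)$, and $F$ is \emph{metrically subregular} at $(\bu,0)$ when it is positive. The \emph{slope} and the \emph{strict outer slope} are
\[
|\nabla r|(u):=\limsup_{v\to u,\ v\ne u}\frac{[r(u)-r(v)]_+}{d(u,v)},
\qquad
\overline{|\nabla r|}{}^>(\bu):=\liminf_{u\to\bu,\ r(u)>0}|\nabla r|(u).
\]

In the classification of \cite{Kru}, the modulus on a complete space equals a \emph{nonlocal} slope, while the local slopes give only
\begin{equation}\label{suff}
\Er r(\bu)\ge\overline{|\nabla r|}{}^>(\bu).
\end{equation}
Converse statements are known under convexity and under its first-order substitutes in normed spaces; cf.\ \cite{ZN,LMY}. The dual criteria of \cite{Kru} require Asplund spaces or additional convexity or smoothness. Control systems do not fit this pattern. The set of controls has no linear structure, and the spaces $L^1$, $W^{1,1}$ and $C$ are not Asplund. Estimates of type \eqref{suff} have been used there as sufficient conditions; cf.\ \cite{KL,DF}.

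We prove that \eqref{suff} is an equality for control systems which are smooth in the state. The modulus is the least limiting defect in the maximum principle along infeasible controls. It is also the reciprocal of the best bound for normal multipliers along feasible ones (Theorem~\ref{T-exact}).

The best studied error bounds in control are the \emph{distance estimates} for state constraints, which go back to Soner \cite{Son}. Under the classical inward pointing condition, linear estimates hold in $W^{1,1}$ if the boundary is smooth \cite{BBV10}, and in $L^\infty$ for general closed sets \cite{BFV}. Bettiol, Bressan and Vinter \cite{BBV10} discovered that the linear $W^{1,1}$ estimate can fail at a corner. They recovered it for two half-spaces and a constant strictly convex velocity set \cite{BBV11}. Bressan and Facchi \cite{BF} proved an estimate with a logarithmic loss for convex constraint sets. Frankowska and Mazzola \cite{FM} obtained linear estimates under a strengthened inward pointing condition. We know of no earlier necessary and sufficient condition.

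Our main result, Theorem~\ref{T-main}, supplies one. It involves only the velocity set and the generalized gradient of the constraint at the reference point. It is sufficient for a linear estimate in Ekeland's metric. It is also necessary, even for the weaker $W^{1,1}$ estimate, if that estimate is to hold for all constraints with nearby generalized gradients. This sense of optimality is modelled on \cite{Gfr}; an individual constraint may have a linear estimate without satisfying the condition. For the systems considered here, the theorem contains the three linear $W^{1,1}$ results just mentioned. It extends the one on strictly convex velocities to nonlinear dynamics and arbitrary closed constraint sets satisfying the inward pointing condition.

Only parametrized systems are treated. In the state constraint part the dynamics are continuous in time, whereas some of the cited results allow measurable time dependence.

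We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $B_\delta(x)$ for a closed ball and $\co$ for the convex hull. The symbol $\partial$ denotes the Clarke subdifferential \cite{Cla}, which for convex functions is the usual one. We use Ekeland's principle \cite{Eke} in the following form.

\begin{lemma}[Ekeland variational principle]\label{L-Eke}
Let $X$ be complete, $r:X\to\R$ continuous and bounded below, $\gamma>0$ and $u\in X$. There is a $u'\in X$ with $r(u')+\gamma d(u,u')\le r(u)$ and $r(v)+\gamma d(v,u')>r(u')$ for all $v\ne u'$.
\end{lemma}

Applying it to $r_+$ gives the nonlocal slope criterion; cf.\ \cite{Iof00,Kru}.

\begin{lemma}\label{L-desc}
Let $X$ be complete, $r$ continuous and $\gamma>0$. Suppose that for every $u$ with $r(u)>0$ there is a $v\ne u$ with $r_+(v)\le r(u)-\gamma d(u,v)$, as is the case if $|\nabla r|(u)>\gamma$. Then for every $u$ there is a $u'\in S(r)$ with $\gamma d(u,u')\le r_+(u)$.
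\end{lemma}

Section~\ref{S2} isolates the metric property which makes \eqref{suff} an equality. Section~\ref{S3} verifies it for control systems and gives the subregularity criteria. Section~\ref{S4} is devoted to state constraints.

\section{Error Bounds and Slopes}\label{S2}

Let $X$ be a complete metric space, $Y$ a Banach space and $\Phi:X\to Y$ Lipschitz. Assume that for every $u\in X$ a mapping $\Lambda_u:X\to Y$ is given, such that
\begin{itemize}
\item[(L1)] $\|\Phi(v)-\Phi(u)-\Lambda_uv\|\le\theta(d(u,v))\,d(u,v)$ for all $u,v$, where $\theta$ is nondecreasing and $\theta(0+)=0$;
\item[(L2)] the closure of $R_u:=\{(\Lambda_uv,d(u,v))\mid v\in X\}$ in $Y\times\R$ is convex.
\end{itemize}
Let $\varphi:Y\to\R$ be convex and $1$-Lipschitz. Set $r:=\varphi\circ\Phi$ and
\begin{equation}\label{Gam}
\Gamma(u,y^*):=\sup_{v\ne u}\frac{[-\ip{y^*}{\Lambda_uv}]_+}{d(u,v)},\qquad y^*\in Y^*.
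\end{equation}
The two statements below adapt the argument known for convex composite functions; cf.\ \cite{ZN,LMY}. Condition (L2) replaces the linear structure of $X$.

\begin{proposition}\label{P-slope}
For every $u\in X$,
\[
|\nabla r|(u)=\sup_{v\ne u}\frac{[r(u)-\varphi(\Phi(u)+\Lambda_uv)]_+}{d(u,v)}
=\min_{y^*\in\partial\varphi(\Phi(u))}\Gamma(u,y^*).
\]
\end{proposition}

\begin{proof}
Denote the supremum by $\gamma$. By (L1), $|\nabla r|(u)\le\gamma$. Let $(y,s)\in R_u$ with $s>0$. Since $(0,0)\in R_u$, (L2) gives points $v_\lambda$ with $(\Lambda_uv_\lambda,d(u,v_\lambda))=\lambda(y,s)+o(\lambda)$ as $\lambda\downarrow0$. By (L1) and convexity,
\[
r(v_\lambda)\le\varphi(\Phi(u)+\lambda y)+o(\lambda)\le r(u)-\lambda[r(u)-\varphi(\Phi(u)+y)]+o(\lambda).
\]
Hence $|\nabla r|(u)=\gamma$, and $\gamma$ is finite.

The subgradient inequality gives $\gamma\le\Gamma(u,y^*)$ for all $y^*\in\partial\varphi(\Phi(u))$. The continuous convex function $(y,s)\mapsto\varphi(\Phi(u)+y)+\gamma s$ attains its minimum over the closure of $R_u$ at $(0,0)$. By the convex sum rule, some $y^*\in\partial\varphi(\Phi(u))$ satisfies $\ip{y^*}{y}+\gamma s\ge0$ on $R_u$. Thus $\Gamma(u,y^*)\le\gamma$.
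\end{proof}

\begin{theorem}\label{T-abs}
If $r(\bu)=0$, then $\Er r(\bu)=\overline{|\nabla r|}{}^>(\bu)$.
\end{theorem}

\begin{proof}
Let $r(u)>0$ and $v\in S(r)$. By (L1), $\varphi(\Phi(u)+\Lambda_uv)\le\theta(d(u,v))d(u,v)$. Letting $d(u,v)$ tend to $d(u,S(r))\le d(u,\bu)$ in Proposition~\ref{P-slope}, we obtain
\[
|\nabla r|(u)\ge\frac{r(u)}{d(u,S(r))}-\theta(2d(u,\bu)).
\]
This gives the inequality opposite to \eqref{suff}.
\end{proof}

\section{Metric Subregularity of Control Systems}\label{S3}

\subsection{Definitions}

Let $I=[0,T]$ and let $U$ be a compact metric space. The set $\cU$ of measurable controls $u:I\to U$, identified when equal a.e., is complete in \emph{Ekeland's metric} \cite{Eke}
\[
d(u,v):=\operatorname{meas}\{t\mid u(t)\ne v(t)\}.
\]
Let $x_u$ solve $\dot x=f(t,x,u(t))$, $x(0)=x_0\in\R^n$. In this section we assume:
\begin{itemize}
\item[(H1)] $f(t,x,w)$ is measurable in $t$, continuous in $(x,w)$ and $L$-Lipschitz in $x$, and $|f|\le M$;
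\item[(H2)] the derivative $f_x$ exists and has a modulus of continuity $\omega$ in $x$, independent of $(t,w)$.
\end{itemize}
The Hamiltonian is $H(t,x,p):=\max_{w\in U}\ip{p}{f(t,x,w)}$. By (H1) and Gronwall's lemma,
\begin{equation}\label{Gron}
\|x_v-x_u\|_\infty\le\|\dot x_v-\dot x_u\|_1\le c\,d(u,v),\qquad c:=2Me^{LT}.
\end{equation}

The constraint is $G(x_u)\in K$, where $G:C(I,\R^n)\to Y$ is continuously Fr\'echet differentiable and $K\subset Y$ is closed and convex. This covers endpoint, intermediate and pathwise constraints. Put
\[
\Phi(u):=G(x_u),\qquad F(u):=\Phi(u)-K,\qquad S:=F^{-1}(0),\qquad d_K:=d(\cdot,K).
\]

\subsection{Hamiltonian slopes}

Let $\Psi_u(t,s)$ be the transition matrix of $A_u(t):=f_x(t,x_u(t),u(t))$. Define
\[
\xi_{u,v}(t):=\int_0^t\Psi_u(t,s)\bigl[f(s,x_u(s),v(s))-\dot x_u(s)\bigr]ds,
\qquad \Lambda_uv:=G'(x_u)\xi_{u,v}.
\]
For $y^*\in Y^*$, the functional $G'(x_u)^*y^*$ is an $\R^n$-valued measure $\mathbf m$ on $I$. The corresponding \emph{adjoint arc} is $p(t):=-\int_{(t,T]}\Psi_u(s,t)^\top\mathbf m(ds)$. By Fubini's theorem,
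\begin{equation}\label{adj}
-\ip{y^*}{\Lambda_uv}=\int_I\ip{p(t)}{f(t,x_u(t),v(t))-\dot x_u(t)}\,dt.
\end{equation}
A \emph{cost} is a functional $J(v)=\int_Ih(t,v(t))\,dt$ with a product measurable $h:I\times U\to[0,1]$. Costs are $1$-Lipschitz on $\cU$, and each $d(u,\cdot)$ is a cost.

\begin{proposition}\label{P-ctrl}
\begin{enumerate}
\item $\Phi$ is Lipschitz and satisfies {\rm(L1)}.
\item For every cost $J$, the set $\{(\Lambda_uv,d(u,v),J(v)-J(u))\mid v\in\cU\}$ has convex closure. In particular, {\rm(L2)} holds.
\item $\Gamma(u,y^*)=\esssup_{t\in I}\,[H(t,x_u(t),p(t))-\ip{p(t)}{\dot x_u(t)}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\delta=d(u,v)$ and $z=x_v-x_u-\xi_{u,v}$. Then $z(0)=0$ and
\[
|\dot z-A_uz|=|f(t,x_v,v)-f(t,x_u,v)-A_u(x_v-x_u)|\le\bigl(\omega(c\delta)+2L\mathbf 1_{\{u\ne v\}}\bigr)c\delta.
\]
Hence $\|z\|_\infty\le e^{LT}(T\omega(c\delta)+2L\delta)c\delta$. Moreover, $G'$ is bounded and uniformly continuous on the compact convex set of $M$-Lipschitz arcs starting at $x_0$. Both assertions follow.

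(ii) This is the classical chattering argument; cf.\ \cite{War}. Given $v,v'\in\cU$ and $\lambda\in(0,1)$, let $E_k$ be the set where the fractional part of $kt$ is less than $\lambda$. Put $v_k=v$ on $E_k$ and $v_k=v'$ elsewhere. Since $\mathbf 1_{E_k}\to\lambda$ weakly$^*$ in $L^\infty$, the quantities $d(u,v_k)$, $J(v_k)$ and $\xi_{u,v_k}(t)$ tend to the corresponding convex combinations. The arcs $\xi_{u,v_k}$ are equi-Lipschitz, so they converge uniformly.

(iii) Inequality ``$\le$'' holds because the integrand in \eqref{adj} vanishes where $u=v$. Suppose the essential supremum exceeds $\gamma\ge0$. Then some $w$ from a countable dense subset of $U$ satisfies $\ip{p}{f(t,x_u,w)-\dot x_u}>\gamma$ on a set of positive measure. Taking $v=w$ on this set and $v=u$ elsewhere gives $\Gamma(u,y^*)>\gamma$.
\end{proof}

\subsection{Criteria of metric subregularity}

For $u\in S$, let $\kappa(u)$ be the infimum of all $\kappa>0$ with the following property. Whenever $u$ minimizes a cost $J$ over $S$, there is a $y^*$ in the normal cone to $K$ at $\Phi(u)$ with $\|y^*\|\le\kappa$ and
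\begin{equation}\label{PMP}
J(v)-J(u)+\ip{y^*}{\Lambda_uv}\ge0\quad\text{for all }v\in\cU.
\end{equation}
By \eqref{adj}, condition \eqref{PMP} is the integrated maximum principle in normal form.

\begin{theorem}\label{T-exact}
For every $\bu\in S$,
\[
\sr[F](\bu,0)=\liminf_{u\to\bu,\ u\notin S}\ \min_{y^*\in\partial d_K(\Phi(u))}\Gamma(u,y^*)
=\Bigl(\limsup_{u\to\bu,\ u\in S}\kappa(u)\Bigr)^{-1},
\]
where $u=\bu$ is allowed in the upper limit, $1/0=\infty$ and $1/\infty=0$.
\end{theorem}

\begin{proof}
The first equality follows from Theorem~\ref{T-abs} and Propositions~\ref{P-slope} and~\ref{P-ctrl}, with $r=d_K\circ\Phi$.

Let $0<\tau<\sr[F](\bu,0)$, and let $u\in S$, close to $\bu$, minimize a cost $J$ over $S$. For $v$ near $u$,
\[
J(v)-J(u)\ge-d(v,S)\ge-r(v)/\tau.
\]
Let $R$ be the closed convex set from Proposition~\ref{P-ctrl}(ii), and let $(y,s,j)\in R$. Apply the last inequality to controls whose triples equal $\lambda(y,s,j)+o(\lambda)$. By (L1) and convexity, $j+\tau^{-1}d_K(\Phi(u)+y)\ge0$. So this convex function is minimized over $R$ at the origin. The sum rule yields \eqref{PMP} with $y^*\in\tau^{-1}\partial d_K(\Phi(u))$. Hence $\kappa(u)\le1/\tau$.

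Conversely, let $\limsup\kappa(u)<\kappa<\infty$ and $\eps\in(0,1)$, and let $v\notin S$ be close to $\bu$. Apply Lemma~\ref{L-Eke} to $d(\cdot,v)$ on $S$, starting from $\bu$. We obtain a $u\in S$ with $\delta:=d(u,v)\le d(\bu,v)$ which minimizes over $S$ the cost
\[
J=\frac{d(\cdot,v)+\eps d(\cdot,u)}{1+\eps}.
\]
Since $u$ is close to $\bu$, \eqref{PMP} holds with a normal $y^*$ of norm at most $\kappa$. Therefore
\[
\frac{1-\eps}{1+\eps}\,\delta\le\ip{y^*}{\Lambda_uv}\le\ip{y^*}{\Phi(v)-\Phi(u)}+\kappa\theta(\delta)\delta\le\kappa r(v)+\kappa\theta(\delta)\delta.
\]
As $d(v,S)\le\delta$, letting $v\to\bu$ and then $\eps\downarrow0$ gives $\sr[F](\bu,0)\ge1/\kappa$.
\end{proof}

Thus subregularity is the weakest constraint qualification under which the maximum principle holds in normal form with locally uniformly bounded multipliers.

For finitely many equations, the formula describes all subregular systems. Call $\Phi$ \emph{normal} at $\bu$ if $\Gamma(\bu,y^*)>0$ for all $y^*\ne0$.

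\begin{theorem}\label{T-eq}
Let $U$ be connected, $Y=\R^m$, $K=\{0\}$ and $\bu\in S$. Then $F$ is metrically subregular at $(\bu,0)$ if and only if there is an orthogonal projector $P$ of $\R^m$ such that
\begin{enumerate}
\item $P\Phi$, as a mapping into $P\R^m$, is normal at $\bu$;
\item $P\Phi(u)=0$ implies $\Phi(u)=0$ for all $u$ near $\bu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Lambda_{\bu}v=\int_Ia(t,v(t))\,dt$ using \eqref{adj}. Here $a$ is bounded and continuous in $w$, and $a(t,\bu(t))=0$. As $u\to\bu$, we have $x_u\to x_{\bu}$ and $\Psi_u\to\Psi_{\bu}$ uniformly, and $G'(x_u)\to G'(x_{\bu})$ in norm. Hence, uniformly for $|y^*|=1$,
\begin{equation}\label{Gas}
\Gamma(u,y^*)=\esssup_t\Bigl[\ip{y^*}{a(t,u(t))}-\min_{w\in U}\ip{y^*}{a(t,w)}\Bigr]+o(1).
\end{equation}

Suppose (i) and (ii) hold. Bounding the essential supremum from below by the mean gives
\[
\Gamma(u,y^*)\ge-\frac1T\int_I\min_w\ip{y^*}{a(t,w)}\,dt+o(1).
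\]
The first term is continuous in $y^*$ and positive on the unit sphere of $P\R^m$. So $P\Phi$ is subregular by Theorem~\ref{T-exact}. By (ii) and $|P\Phi|\le|\Phi|$, so is $\Phi$.

Suppose now that $F$ is subregular. Let $A$ be the set of points each of whose open neighbourhoods meets $a(t,U)$ for a set of $t$ of positive measure. Then $A$ is compact and $a(t,U)\subset A$ for a.e.\ $t$. Let $C$ be the closed convex cone generated by $A$. We claim that $C$ is a subspace.

If it is not, then $d(\cdot,-C)$ does not vanish on $A$. So it does not vanish on some connected set $a(t,U)\subset A$ containing $0$. Given $\eps\in(0,1/3)$, we can therefore find $a_0\in A$ with $0<d(-a_0,C)<\eps$. Let $b$ be the projection of $-a_0$ on $C$, and $z=(a_0+b)/|a_0+b|$. Then
\[
\ip{z}{\cdot}\ge0\text{ on }C,\qquad \ip{z}{b}=0,\qquad \ip{z}{a_0}<\eps.
\]
Approximate $b$ by positive combinations of points $a_i\in A$. The terms with $\ip{z}{a_i}\ge\eps$ have total weight tending to $0$ and can be dropped. Thus $|z-\sum_i\alpha_ia_i|<\eps$ for finitely many $\alpha_i>0$ and $a_i\in A$ with $\ip{z}{a_i}<\eps$.

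Choose $w_i\in U$ and sets $E_i$ of positive measure on which $\ip{z}{a(t,w_i)}<\eps$ and $|a(t,w_i)-a_i|<\eps/\sum_j\alpha_j$. For small $\lambda>0$, take disjoint subsets of the $E_i$ of measures $\lambda\alpha_i$. Let $u_\lambda$ equal $w_i$ on the $i$th subset and $\bu$ elsewhere. By (L1) and \eqref{Gas},
\[
|\Phi(u_\lambda)/\lambda-z|\le2\eps+o(1),\qquad\Gamma(u_\lambda,z)\le\eps+o(1).
\]
Since $\Gamma(u,\cdot)$ is Lipschitz uniformly in $u$, Theorem~\ref{T-exact} gives $\sr[F](\bu,0)=O(\eps)$. This contradiction proves the claim.

Let $P$ project onto $C$. If $y^*\in C$ and $\Gamma(\bu,y^*)=0$, then $\ip{y^*}{\cdot}\ge0$ on $C$, so $y^*=0$. This is (i). If $P\Phi(u)=0\ne\Phi(u)$ for controls $u\to\bu$, then \eqref{Gas} gives $\Gamma(u,\Phi(u)/|\Phi(u)|)\to0$, contrary to Theorem~\ref{T-exact}. This proves (ii).
\end{proof}

\begin{remark}
Connectedness is needed. The system $\dot x=u\in\{0,1\}$, $x(0)=x(T)=0$, is subregular at $\bu=0$ and admits no such projector.
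\end{remark}

\section{Error Bounds for State Constraints}\label{S4}

From now on $f$ satisfies (H1) and is continuous on $I\times\R^n\times U$. Assumption (H2) is dropped.

\subsection{Definitions and the main result}

Consider the constraint $g(x(t))\ge0$ with a locally Lipschitz $g:\R^n\to\R$. For a control $u$ on $[t_0,t_1]\subset I$ and a fixed initial state $x(t_0)=x_0$, the violation is
\[
\varrho(u):=\max_{t\in[t_0,t_1]}[-g(x_u(t))]_+ .
\]
Fix $(\bt,\bx)\in I\times\R^n$. We say that $g$ has a \emph{linear error bound} near $(\bt,\bx)$ if there are $\kappa,\delta>0$ with the following property. For all $[t_0,t_1]\subset I\cap[\bt-\delta,\bt+\delta]$, all $x_0\in B_\delta(\bx)$ with $g(x_0)\ge0$ and every control $u$, there is a control $v$ with
\begin{equation}\label{LEB}
\varrho(v)=0,\qquad d(u,v)\le\kappa\varrho(u).
\end{equation}
Replacing $d(u,v)$ by $\|\dot x_u-\dot x_v\|_1$ defines a \emph{linear $W^{1,1}$ error bound}. It is weaker by \eqref{Gron}.

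Put $\bar f:=f(\bt,\bx,\cdot)$, $V:=\co\bar f(U)$ and $\bH:=H(\bt,\bx,\cdot)$. Then $\partial\bH(q)$ is the face of $V$ on which $\ip{q}{\cdot}$ is maximal. Let $N\subset\R^n$ be a nonempty compact convex set, write $N_\eta:=N+\eta\B$, and assume
\begin{equation}\label{IP}
h_0:=\min_{\nu\in N}\bH(\nu)>0.
\end{equation}
For $N=\partial g(\bx)$, the minimax theorem identifies \eqref{IP} with the classical \emph{inward pointing condition}. Define
\[
\cN(q):=\co\{\nu\in N\mid\ip{\nu}{\zeta}=0\text{ for some }\zeta\in\partial\bH(q)\}.
\]
The condition on $\nu$ says that $\beta=0$ minimizes $\bH(q+\beta\nu)$. Equivalently, it says that the continuous function
\[
\Delta(q,\nu):=\bH(q)-\min_{|\beta|\le1}\bH(q+\beta\nu)
\]
vanishes. A \emph{critical arc} is a Lipschitz function $q:[0,1]\to\R^n$ with
\begin{equation}\label{crit}
q(0)=0,\qquad\dot q(\sigma)\in\cN(q(\sigma))\quad\text{for a.e. }\sigma.
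\end{equation}
Note that then $q(\sigma)\in\sigma N$, and that $\cN(\lambda q)=\cN(q)$ for $\lambda>0$.

\begin{theorem}\label{T-main}
Under \eqref{IP}, the following conditions are equivalent:
\begin{itemize}
\item[\rm(a)] there is no critical arc;
\item[\rm(b)] for some $\eta>0$, every locally Lipschitz $g$ with $g(\bx)=0$ and $\partial g(\bx)\subset N_\eta$ has a linear error bound near $(\bt,\bx)$;
\item[\rm(c)] for some $\eta>0$, every such $g$ has a linear $W^{1,1}$ error bound near $(\bt,\bx)$.
\end{itemize}
\end{theorem}

Implication (b) $\Rightarrow$ (c) is \eqref{Gron}. The other two are proved in the next subsections.

\subsection{Slope estimate and sufficiency}

The constant in the following lemma does not depend on the modulus of continuity of $\nabla g$. This will allow us to pass to nonsmooth constraints.

\begin{lemma}\label{L-core}
Suppose there is no critical arc. Then there is an $\eta>0$ with the following property. Let $\tilde f:[t_0,t_1]\times U\to\R^n$ be continuous with $|\tilde f(t,w)-\bar f(w)|\le\eta$, and put $z_v(t):=x_0+\int_{t_0}^t\tilde f(s,v(s))\,ds$. Let $g\in C^1(\R^n)$ satisfy $\nabla g\in N_{2\eta}$ along all arcs $z_v$. Then the function $r(v):=\max_t[-g(z_v(t))]$ satisfies
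\[
|\nabla r|(v)>\eta\quad\text{whenever}\quad r(v)>-g(x_0).
\]
\end{lemma}

\begin{proof}
Suppose the conclusion fails for some $\eta\in(0,1)$, some data and some $v$. Put $z=z_v$ and $\nu(s)=\nabla g(z(s))$. Below, $C$ denotes constants depending only on $N$ and $M$.

Apply Propositions~\ref{P-slope} and~\ref{P-ctrl} with $Y=C[t_0,t_1]$, $G(x)=-g\circ x$ and $\varphi=\max$. We obtain a probability measure $\mu$, supported on the minimizers of $g(z(\cdot))$, such that $p(t):=\int_{(t,t_1]}\nu\,d\mu$ satisfies
\begin{equation}\label{gap}
\ip{p(t)}{\dot z(t)}\ge\bH(p(t))-C\eta\quad\text{a.e.}
\end{equation}
By assumption, $t_0\notin\supp\mu$.

Let $s\in\supp\mu$, and let $\zeta$ be a limit point of $(z(s)-z(t))/(s-t)$ as $t\uparrow s$. Then $\zeta\in V+\eta\B$. Also $\ip{\nu(s)}{\zeta}\le0$, because $s$ minimizes $g(z(\cdot))$. Averaging \eqref{gap} over $[t,s]$ gives $\ip{p(s-)}{\zeta}\ge\bH(p(s-))-C\eta$. Hence
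\begin{equation}\label{left}
\bH(p(s-)-\beta\nu(s))\ge\bH(p(s-))-C\eta,\qquad0\le\beta\le1.
\end{equation}
If $s<t_1$, the same argument with $t\downarrow s$ gives
\begin{equation}\label{right}
\bH(p(s)+\beta\nu(s))\ge\bH(p(s))-C\eta,\qquad0\le\beta\le1.
\end{equation}
If $s=t_1$, then $p(s)=0$ and \eqref{right} follows from \eqref{IP}.

We have $p(s-)=p(s)+\mu(\{s\})\nu(s)$. Increments of a convex function over intervals of fixed length are nondecreasing along a line. So \eqref{left} and \eqref{right} imply
\begin{equation}\label{both}
\Delta(q,\nu(s))\le C\eta\quad\text{for all }q\in[p(s),p(s-)].
\end{equation}

Now parametrize by the mass of $\mu$, backwards in time. For $\sigma\in(0,1]$ put
\[
s(\sigma):=\max\{t\mid\mu([t,t_1])\ge\sigma\},\qquad q(\sigma):=\int_0^\sigma\nu(s(\sigma'))\,d\sigma'.
\]
Then $s(\sigma)\in\supp\mu$, and $s(\cdot)$ maps Lebesgue measure to $\mu$. With $\sigma_1:=\mu([s(\sigma),t_1])$, the function $s(\cdot)$ is constant on $[\sigma,\sigma_1]$, and $q(\sigma_1)=p(s(\sigma)-)$. Thus $q(\sigma)$ lies on the segment in \eqref{both} for $s=s(\sigma)$. Consequently
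\[
q(0)=0,\qquad\dot q\in N_{2\eta},\qquad\Delta(q,\dot q)\le C\eta\quad\text{a.e.}
\]

If the lemma were false, there would be such arcs $q_k$ for a sequence $\eta_k\downarrow0$. Along a subsequence, $q_k\to q$ uniformly and $\dot q_k\to\dot q$ weakly in $L^2$. By Mazur's lemma, for a.e.\ $\sigma$ the vector $\dot q(\sigma)$ lies in the convex hull of the limit points of the bounded sequence $\dot q_k(\sigma)$. Each limit point $\nu$ belongs to $N$ and satisfies $\Delta(q(\sigma),\nu)=0$. So $q$ is a critical arc, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}, {\rm(a)} $\Rightarrow$ {\rm(b)}]
Take $\eta$ from Lemma~\ref{L-core}, let $\partial g(\bx)\subset N_\eta$, and put $\ell=\max\{|\nu|\mid\nu\in N_{2\eta}\}$. Choose $R>0$ such that $\partial g\subset N_{2\eta}$ on $B_{2R}(\bx)$ and $|f(t,x,w)-\bar f(w)|\le\eta$ for $|t-\bt|\le R$, $x\in B_R(\bx)$. Choose $\delta>0$ with
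\[
(1+2M)\delta\le R,\qquad 2\delta\ell Lc\le\eta/2.
\]
Fix $[t_0,t_1]$ and $x_0$ as in the definition of the error bound. All $M$-Lipschitz arcs on $[t_0,t_1]$ starting at $x_0$ stay in $B_R(\bx)$.

Let $\varrho(u)>0$ and $\eps=\varrho(u)/8$. Freeze the state by putting $\tilde f(t,w)=f(t,x_u(t),w)$, so that $z_u=x_u$. Mollifying $g$ gives $\tilde g\in C^1(\R^n)$ with $|\tilde g-g|\le\eps$ and $\nabla\tilde g\in N_{2\eta}$ on $B_R(\bx)$. Let $r$ be the function of Lemma~\ref{L-core} for $\tilde f$ and $\tilde g$. Since $-\tilde g(x_0)\le\eps$, Lemma~\ref{L-desc} applies to $r-\eps$. It gives a control $v$ with
\[
r(v)\le\eps,\qquad\eta\,d(u,v)\le[r(u)-\eps]_+\le\varrho(u).
\]
By \eqref{Gron}, $\|x_v-z_v\|_\infty\le2\delta L\|x_v-x_u\|_\infty\le2\delta Lc\,d(u,v)$. Therefore
\[
\varrho(v)\le2\eps+\frac\eta2d(u,v)\le\frac34\varrho(u)\le\varrho(u)-\frac\eta4d(u,v).
\]
In particular $v\ne u$. Lemma~\ref{L-desc}, applied now to $\varrho$, gives \eqref{LEB} with $\kappa=4/\eta$.
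\end{proof}

\subsection{Necessity}

We convert a critical arc into a trajectory which grazes many small obstacles. The use of geometrically growing time scales comes from the example in \cite{BBV10}.

\begin{proof}[Proof of Theorem~\ref{T-main}, {\rm(c)} $\Rightarrow$ {\rm(a)}]
Let $q$ be a critical arc and let $\eta>0$ be arbitrary. Put
\[
\chi(x):=\max_{\nu\in N_\eta}\ip{\nu}{x}=\max_{\nu\in N}\ip{\nu}{x}+\eta|x|,\qquad\ell:=\max_{\nu\in N_\eta}|\nu|.
\]
Call a function $\psi$ \emph{$\chi$-Lipschitz} if $\psi(x)-\psi(x')\le\chi(x-x')$ for all $x,x'$. This implies $\partial\psi\subset N_\eta$. The property is preserved by maxima, finite-valued infima, translations, addition of constants and scalings $s\psi(\cdot/s)$ with $s>0$. In Steps 1--3, $\eps\in(0,1/2]$ is fixed.

\smallskip\emph{Step 1: discretization.}
Split $[\eps,1]$ into equal closed cells of length $\delta\le\eps$ with $2M\ell\delta<\eps h_0$. By \eqref{crit}, the increment of $q$ over a cell is $\delta$ times a convex combination of points of the compact set
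\[
\{\nu\in N\mid\Delta(q(\sigma),\nu)=0\text{ for some }\sigma\text{ in the cell}\}.
\]
List the terms $\mu_j\nu_j$, $j=1,\dots,m$, of all these increments, taking the cells from right to left. Let $q_j$ be the corresponding values of $q$, and choose $\zeta_j\in\partial\bH(q_j)$ with $\ip{\nu_j}{\zeta_j}=0$. Put $p_j:=\sum_{i\ge j}\mu_i\nu_i$, so that $p_{m+1}=0$. Then
\begin{equation}\label{disc}
\sum_j\mu_j=1-\eps,\qquad\max\{|q_j-p_j|,|q_j-p_{j+1}|\}\le\ell(2\delta+\eps)\le3\ell\eps.
\end{equation}
Moreover, $\ip{q_j}{\zeta_j}\ge\eps h_0$ and $|q_j-q_{j+1}|\le2\ell\delta$. So $\ip{q_j}{\zeta_{j+1}}\ge\eps h_0-2M\ell\delta>0$ for $j<m$. Each $q_j$ is a positive multiple of a point of $N$. It follows that
\begin{equation}\label{chi}
\chi(\pm\zeta_j)\ge\eta|\zeta_j|>0,\qquad\chi>0\text{ on }[\zeta_j,\zeta_{j+1}]\quad(j<m).
\end{equation}

\smallskip\emph{Step 2: obstacles.}
Let $I_1,\dots,I_m$ be consecutive intervals of lengths $\lambda^m,\dots,\lambda$, where $0<\lambda\le1/2$. Their union is $[0,T']$ with $T'\le1$. Let $s_j$ be the midpoint of $I_j$. Define a broken line by $y(0)=0$ and $\dot y=\zeta_j$ on $I_j$, and put $y_j=y(s_j)$.

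For small $\lambda$ we have $\chi(y(t)-y_j)>0$ for all $t\ne s_j$. This follows from \eqref{chi} in each of three cases:
\begin{itemize}
\item if $t\in I_j$, then $y(t)-y_j$ is a nonzero multiple of $\zeta_j$;
\item if $t$ precedes $I_j$, it equals $-\frac12|I_j|(\zeta_j+O(\lambda))$;
\item if $t\in I_k$ with $k>j$, it equals $a(\zeta_{k-1}+O(\lambda))+b\zeta_k$ with $a\ge|I_{k-1}|/2$ and $b\ge0$.
\end{itemize}
Fix such a $\lambda$. Choose $\vartheta\in(0,1]$ such that, for all $j$, $\chi(y(t)-y_j)\ge2\vartheta$ when $t$ is not an interior point of $I_j$. Put $\alpha:=\eps\vartheta$ and
\[
\psi(x):=\min_j\max\{\ip{\nu_j}{x-y_j},\ \chi(x-y_j)-\vartheta\}-\alpha.
\]
This function is $\chi$-Lipschitz. Since $\ip{\nu_j}{y(t)-y_j}=0$ on $I_j$, it satisfies
\begin{equation}\label{psi}
\psi(0)>0,\qquad\psi(y(t))\ge-\alpha\ \text{ for all }t,\qquad|\psi-\chi|\le\ell M+2.
\end{equation}
Near $y_j$ the $j$th maximum is attained by its linear term, so
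\begin{equation}\label{lin}
|x-y_j|\le\vartheta/(2\ell),\quad\psi(x)\ge0\quad\Longrightarrow\quad\ip{\nu_j}{x-y_j}\ge\alpha.
\end{equation}

\smallskip\emph{Step 3: the cost of a correction.}
Put $\beta:=\alpha/(16\ell)$. Each $\zeta_j$ is a convex combination of points of $\bar f(U)\cap\partial\bH(q_j)$. Hence there is a piecewise constant control $u$ with $\bar f(u(t))\in\partial\bH(q_j)$ a.e.\ on $I_j$ and $|\int_0^t\bar f(u)\,ds-y(t)|\le\beta$ for all $t$.

Consider any system on $[0,T']$, starting from $0$, whose right-hand side differs from $\bar f(w)$ by at most $\beta$ along all its trajectories. Its trajectory $x$ for the control $u$ satisfies $\|x-y\|_\infty\le2\beta$. So $x$ violates the constraint $\psi\ge0$ by at most $2\alpha$. We claim that every trajectory $z$ with $\psi(z(\cdot))\ge0$ satisfies
\begin{equation}\label{cost}
D:=\|\dot z-\dot x\|_1\ge\frac{\alpha}{24\ell\eps}=\frac{\vartheta}{24\ell}.
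\end{equation}
Suppose not. Then $|z(s_j)-y_j|\le D+2\beta\le\vartheta/(2\ell)$, and \eqref{lin} gives $\ip{\nu_j}{z(s_j)-x(s_j)}\ge\alpha/2$. Let $p(t):=\sum_{s_j>t}\mu_j\nu_j$. On $I_j$ we have $p(t)\in\{p_j,p_{j+1}\}$. Also $\ip{q_j}{\dot z-\dot x}\le2\ell\beta$ there, because $\bar f(u(t))$ maximizes $\ip{q_j}{\cdot}$ over $V$. By \eqref{disc},
\[
\frac\alpha4\le\sum_j\mu_j\ip{\nu_j}{z(s_j)-x(s_j)}=\int_0^{T'}\ip{p}{\dot z-\dot x}\,dt\le2\ell\beta+3\ell\eps D<\frac\alpha8+\frac\alpha8.
\]
This contradiction proves \eqref{cost}.

\smallskip\emph{Step 4: a single constraint.}
Carry out Steps 1--3 for $\eps=1/k$, $k\ge2$, obtaining $\psi_k$, $\beta_k$ and $T'_k$. By Step 1 there is a unit vector $e$ orthogonal to a point of $N$; thus $\chi(\pm e)\ge\eta$. For positive numbers $\tau_k$ with $\tau_{k+1}\le\tau_k/2$, put
\[
x_k:=\bx+\tau_ke,\qquad g_k(x):=\tau_k^2\,\psi_k\bigl((x-x_k)/\tau_k^2\bigr),\qquad g:=\inf_kg_k.
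\]
By \eqref{psi}, $|g_k(x)-\chi(x-x_k)|\le(\ell M+2)\tau_k^2$. Hence $g$ is finite and $\chi$-Lipschitz. If $\tau_2$ is small, then $0<g_k(\bx)\to0$, so $g(\bx)=0$.

For $i\ne k$ and $|x-x_k|\le M\tau_k^2$, with $\tau=\max\{\tau_i,\tau_k\}$, we have
\[
g_i(x)\ge\eta\tau/2-(2\ell M+2)\tau^2,
\]
which is positive if $\tau_2$ is small. So on this ball $g$ and $g_k$ have the same negative part. In particular $g(x_k)\ge0$.

Start the original system at $x_k$ on a subinterval of $I$ of length $\tau_k^2T_k'$ containing $\bt$. Rescale time and space by $\tau_k^{-2}$. If $\tau_k$ is small enough, continuity of $f$ makes the rescaled system one of those in Step 3, with constraint $\psi_k\ge0$. Rescaling does not change the ratio of $\|\dot z-\dot x\|_1$ to the violation. By \eqref{cost}, a linear $W^{1,1}$ error bound for $g$ would need $\kappa\ge k/(48\ell)$ for all large $k$. So (c) fails for every $\eta>0$.
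\end{proof}

\subsection{Error bound criteria}

\begin{corollary}\label{C-crit}
Let $g(\bx)=0$ and let $N=\partial g(\bx)$ satisfy \eqref{IP}. Each of the following conditions excludes critical arcs, and hence gives a linear error bound near $(\bt,\bx)$:
\begin{itemize}
\item[\rm(a)] $N$ is a singleton;
\item[\rm(b)] for every $\zeta\in\bar f(U)$ with $\min_{\nu\in N}\ip{\nu}{\zeta}\le0$ there is a $\zeta'\in V$ with $\min_{\nu\in N}\ip{\nu}{\zeta'-\zeta}>0$;
\item[\rm(c)] $\bH$ is differentiable on $N$, as is the case if $V$ is strictly convex;
\item[\rm(d)] $N=[\nu_1,\nu_2]$, and no face $\partial\bH(q)$ with $q\in N$ contains points $\zeta_1,\zeta_2$ with $\ip{\nu_1}{\zeta_1}\le0$ and $\ip{\nu_2}{\zeta_2}\le0$.
\end{itemize}
Moreover,
\begin{enumerate}
\item if $N$ is a segment, {\rm(d)} is also necessary for the absence of critical arcs;
\item all locally Lipschitz $g$ with $g(\bx)=0$ satisfying the inward pointing condition have a linear error bound near $(\bt,\bx)$ if and only if $\bH$ is differentiable wherever it is positive. The same holds for $W^{1,1}$ error bounds.
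\end{enumerate}
\end{corollary}

\begin{proof}
Under (a), $\cN$ is empty on $N$ by \eqref{IP}. It is empty under (b) as well. Otherwise some face $\partial\bH(q)$, $q\in N$, would contain a point $\zeta\in\bar f(U)$ with $\min_N\ip{\cdot}{\zeta}\le0$, and $\zeta'$ would contradict its maximality.

Under (c), a critical arc satisfies $\frac{d}{d\sigma}\bH(q)=\ip{\nabla\bH(q)}{\dot q}=0$ a.e. This contradicts $\bH(q(1))\ge h_0$.

Under (d), the closed sets $W_i:=\{q\in N\mid\min_{\zeta\in\partial\bH(q)}\ip{\nu_i}{\zeta}\le0\}$, $i=1,2$, are disjoint. Let $q,\nu\in N$ and $\Delta(q,\nu)=0$. Then $|\nu-q|\ge h_0/M$, and $q\in W_i$ if $\nu$ lies between $q$ and $\nu_i$. For a critical arc, the continuous path $\hat q(\sigma):=q(\sigma)/\sigma$ therefore stays in $W_1\cup W_2$, hence in one of these sets. So $\sigma\hat q'=\dot q-\hat q$ has a constant direction and norm at least $h_0/M$. Then $\hat q$ is unbounded as $\sigma\downarrow0$, which is impossible.

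(i) If (d) fails at $q$, there are $\nu_i'\in[\nu_i,q]$ with $\ip{\nu_i'}{\zeta_i}=0$. Then $q\in[\nu_1',\nu_2']\subset\cN(q)$, and $\sigma\mapsto\sigma q$ is a critical arc.

(ii) Sufficiency follows from (c). Suppose $\bH(q)>0$ and $\partial\bH(q)$ contains $\zeta_1\ne\zeta_2$. These vectors are linearly independent, so there is a $z$ with $\ip{z}{\zeta_1}=-\ip{z}{\zeta_2}=\bH(q)$. The segment with endpoints $\nu_1=q-z$, $\nu_2=q+z$ satisfies \eqref{IP}, as the velocity $(\zeta_1+\zeta_2)/2$ shows. It violates (d). Now apply (i) and Theorem~\ref{T-main}, with $\eta$ so small that $\bH>0$ on $N_\eta$.
\end{proof}

Condition (a) is the smooth case of \cite{BBV10}, and (b) is a pointwise form of the condition in \cite{FM}. Condition (c) extends the linear estimate of \cite{BBV11}. The local bounds combine in the usual way.

\begin{corollary}\label{C-glob}
Suppose that at every $(\bt,\bx)$ with $g(\bx)=0$ the set $N=\partial g(\bx)$ satisfies \eqref{IP} and there is no critical arc. Then \eqref{LEB} holds on $[0,T]$ for all controls $u$, with $\kappa$ uniform over bounded sets of feasible initial states.
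\end{corollary}

\begin{proof}
All trajectories stay in a ball, on which $g$ has a Lipschitz constant $\ell$. Near points with $g>0$ the local bound is trivial. By compactness, \eqref{LEB} holds with one constant $\kappa_0$ on all sufficiently short intervals and for all feasible initial states in the ball. Split $I$ into finitely many such intervals and correct the control on them in turn. Each correction has size at most $\kappa_0$ times the current violation. By \eqref{Gron}, it multiplies the violation by at most $1+\ell c\kappa_0$.
\end{proof}

\begin{remark}
Let $A\subset\R^n$ be closed, and suppose that at each boundary point $\co f(t,x,U)$ meets the interior of the Clarke tangent cone to $A$. Put $g=d(\cdot,\R^n\setminus A)-d(\cdot,A)$. At boundary points, $-\partial g$ excludes $0$ and generates the Clarke normal cone; see \cite{CC}. So \eqref{IP} holds, and $\varrho(u)=\max_td(x_u(t),A)$. For strictly convex velocity sets, Corollaries~\ref{C-crit} and~\ref{C-glob} thus give linear estimates with no further assumption on $A$.
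\end{remark}

When $N$ is a segment, a critical arc exists only if a rectilinear one does, that is, only if $q\in\cN(q)$ for some $q\in N$. In general, condition (a) of Theorem~\ref{T-main} cannot be reduced to this algebraic test. The next example borrows the Shapley polygon from the theory of fictitious play \cite{GH}.

\begin{example}
Index the coordinates of $\R^6$ by $(k,\pm)$, $k\in\mathbb Z/3\mathbb Z$. Let $N$ be the convex hull of the basis vectors $e_{k,\pm}$. Let $\bar f(U)$ consist of $\zeta_0=\frac{11}4(1,\dots,1)$ and six vectors $\zeta_{k,\pm}$. The vector $\zeta_{k,\pm}$ has entry $0$ at $(k,\pm)$, $6$ at $(k,\mp)$, $4$ at both $(k-1,\cdot)$ and $1$ at both $(k+1,\cdot)$.

Then \eqref{IP} holds, and $\cN(q)=\co\{e_{k,\pm}\mid\zeta_{k,\pm}\in\partial\bH(q)\}$. Put $Q_k=q_{k,+}+q_{k,-}$ and $D_k=Q_{k-1}-2Q_{k+1}$. We have
\[
\ip{q}{\zeta_{k,\pm}}=3(Q_1+Q_2+Q_3)+D_k+3(q_{k,\mp}-q_{k,\pm}).
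\]
Suppose $q\in\cN(q)$. Then $q_{k,+}=q_{k,-}$ for all $k$, and $D_k=\max_iD_i$ whenever $Q_k>0$. This forces $Q_1=Q_2=Q_3=1/3$. But then $\ip{q}{\zeta_{k,\pm}}=8/3<11/4$, so $\cN(q)$ is empty. Hence there is no rectilinear critical arc.

On the other hand, keep $q_{k,+}=q_{k,-}$ and move $Q$ from $(1,2,4)$ to $(8,2,4)$ at unit speed. Along the way $D_1=0\ge\max\{D_2,D_3\}$, so $\dot q=(e_{1,+}+e_{1,-})/2\in\cN(q)$. The endpoint is twice a cyclic shift of the starting point. Symmetry and homogeneity continue this segment backwards to a spiral issuing from the origin, whose initial part is a critical arc.
\end{example}

\end{document}
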